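# Saturated Path-Constrained MDPs: A Short Proof of ε-Optimality for Value Iteration with Exact Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sprauel, Kolobov, and Teichteil-Königsbuch studied finite discounted MDPs with "until" constraints that must hold with probability 0 or 1. Their main theorem says that, when the constraints are satisfiable, their algorithm SPC VI finds a valid ε-optimal policy that is Markovian in an augmented state space. This paper gives a short, self-contained proof, with the same randomization parameter and the same bound on the state space. The key step discards a nonnegative term of the algorithm's Bellman operator and unrolls the remainder along an arbitrary competing policy. No optimal policy is constructed or perturbed, and the guarantee holds after an explicit finite number of iterations. The pruning tests are taken to be exact, and the randomization parameter to lie in $(0,1)$. Two-state examples show that the published pseudocode can fail without either proviso.

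## Introduction

A controller for a Markov Decision Process (MDP) often has obligations as well as rewards: a site must be inspected, a region avoided, or one task finished before another starts. Sprauel, Kolobov, and Teichteil-Königsbuch (2014), henceforth SKT, introduced Saturated Path-Constrained MDPs (SPC MDPs) to model such problems.

Their smallest example shows the difficulty. In state $A$, the agent can stay and earn 1, or move to an absorbing state $F$. Take all other rewards to be 0, and require that $F$ be reached with probability 1. With a positive discount factor, leaving later is always better, yet never leaving is forbidden. So no optimal policy exists, although leaving with a small probability $\omega$ at each step comes close to the supremum.

SKT's main result, their Theorem 5, extends this remedy to every satisfiable instance. Their algorithm, SPC VI, prunes the states from which the constraints cannot be met. It then runs value iteration with an operator that reserves probability $\omega$ for the actions it does not select.

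The natural proof of near-optimality has three steps. It obtains an optimal deterministic policy for the pruned MDP, and bounds the loss caused by randomizing that policy. It then transfers the bound to the algorithm's output, by showing that the output is best among all policies randomized in this way. This paper avoids all three steps. Its contributions are:

- A direct comparison of the algorithm's iterates with any history-dependent policy, using one inequality. The same calculation shows that $\lceil 1/\omega\rceil$ iterations suffice.
- A complete proof of SKT's theorem for finite SPC MDPs, with exact pruning and $0<\omega<1$. It uses none of SKT's intermediate results and no theorem on optimal policies, perturbations, or recurrent classes.

## Background

**Markov Decision Processes.** An MDP has a finite state set $\mathcal S$, a finite nonempty action set $A(s)$ at each state, rewards $\mathcal R(s,a)$, transition probabilities $\mathcal T(s,a,s')$, and a discount factor $\gamma\in[0,1)$. Policies may be randomized and history-dependent. A policy is *Markovian* if its action distribution depends only on the current state. The value of a policy $\pi$ is

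$$V^\pi(s_0)=\mathbb E^\pi\sum_{t\ge0}\gamma^t\,\mathcal R(s_t,a_t).$$

Let $\Delta=R_{\max}-R_{\min}$ be the range of the rewards. Subtracting $R_{\min}$ from every reward changes neither differences between policy values nor the greedy choices defined below. From now on, therefore, **rewards lie in $[0,\Delta]$**.

**Stochastic Model-Checking.** Let $f,g$ be boolean functions on $\mathcal S$. A run satisfies $f\,U\,g$ if $g$ holds at some time and $f$ holds at all earlier times. The constraint $f\,U^\infty_{=p}\,g$ asks that this event have probability $p$ (Hansson and Jonsson 1994).

The constraint is *transient* (Teichteil-Königsbuch 2012) if each of the three sets where $f\wedge g$, $\neg f\wedge g$, and $\neg f\wedge\neg g$ hold is absorbing, meaning that no transition leaves it.

## Saturated Path-Constrained MDPs

**Definition 1 (SPC MDP).** *An SPC MDP is an MDP with an initial state $s_0$ and constraints $\xi_i=f_i\,U^\infty_{=p_i}\,g_i$, $1\le i\le n$, where each $p_i\in\{0,1\}$. A policy is* valid *if it meets every constraint from $s_0$. The constraints are* satisfiable *if a valid policy exists.*

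**Related work.** The model, the algorithm, the state augmentation, and the main theorem are SKT's. They derive the theorem from four statements:

- the fixed point of their operator is best among the "$\omega$-policies" defined below (their Theorem 2);
- a suitable $\omega$ loses at most $\epsilon$ (their Theorem 3);
- constraints can be made transient (their Theorem 4);
- pruning is correct (their Lemma 1).

Their proofs are in a separate note that I have not been able to consult, so my comparison is with the argument laid out in their paper.

The closest later work is that of Savas et al. (2021), who treat a reachability constraint by pruning, taking an optimal deterministic policy, and perturbing it. Hahn et al. (2023; 2024) and Zeitler et al. (2024) obtain near-optimal discounted reward under omega-regular requirements. For existence alone, one can optimize in the pruned MDP for a long time and then switch to a valid policy. That policy needs a clock, however, so this argument gives neither the Markovian nor the algorithmic part of SKT's theorem.

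Bellman operators with built-in randomization go back at least to John (1994); see also Shani, Efroni, and Mannor (2019). Arumugam et al. (2018) bound the cost of such randomization, again by perturbing an optimal policy.

Two ideas used here come from elsewhere. The first is to retain a $(1-\omega)^t$ share of the probability and discard the rest. It is familiar from Kakade and Langford (2002), and Lobel and Parr (2024) use it for a tight simulation lemma and interpret it as extra discounting. Those arguments compare two fixed processes. The simplification here comes from applying the idea inside the maximizing operator, so that no intermediate policy is needed. The second is the classical graph analysis of almost-sure reachability (de Alfaro 1997; Baier and Katoen 2008). Lemma 2 is a version of that analysis and of SKT's Lemma 1, and is proved here from scratch.

## Solutions of SPC MDPs

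**Definition 2 (ε-Optimality).** *A valid policy $\sigma$ is $\epsilon$-optimal if $V^\sigma(s_0)\ge V^\pi(s_0)-\epsilon$ for every valid policy $\pi$.*

The introductory example suggests both halves of the proof.

1) *Randomization costs no more than extra discounting.* Staying in $A$ forever earns $\sum_t\gamma^t$, while leaving with probability $\omega$ at each step earns $\sum_t(1-\omega)^{t+1}\gamma^t$. In any MDP, weighting a competitor's rewards by these same factors gives a lower bound on what the algorithm earns.

2) *Under randomization, validity is a property of a graph.* The agent reaches $F$ almost surely because a path to $F$ always remains available and every action has positive probability.

## Value Iteration for SPC MDPs

This section turns the two observations into lemmas and deduces the main theorem. The lemmas are proved in the Complementary Proofs section. The first concerns an arbitrary MDP without constraints. Fix $\omega\in(0,1)$.

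**Definition 3 (ω-Policies and Their Bellman Operator).** *For $a\in A(s)$, let $\mu_{s,a}$ give probability $1-\omega$ to $a$ and divide $\omega$ equally among the other actions of $A(s)$. If $a$ is the only action, it gets probability 1. An* $\omega$-policy *is a Markovian policy that uses some $\mu_{s,a}$ at each state $s$. For $V:\mathcal S\to\mathbb R$, put*

$$Q_V(s,a)=\mathcal R(s,a)+\gamma\sum_{s'}\mathcal T(s,a,s')V(s'),$$

$$BV(s)=\max_{a\in A(s)}\ \sum_{b\in A(s)}\mu_{s,a}(b)\,Q_V(s,b).$$

*An $\omega$-policy is* greedy for $V$ *if it attains this maximum at every state.*

Value iteration computes $V_0=0$ and $V_{k+1}=BV_k$. The operator $B$ is monotone and continuous, and it preserves the bounds $0\le V\le\Delta/(1-\gamma)$. Hence the iterates increase to a fixed point $V_\infty$.

This is the function SKT call $V^\omega$. Indeed, $B(V+c)=BV+\gamma c$ for constants $c$, so $|B^kU-V_k|\le\gamma^k\max|U|$, and every starting function $U$ gives the same limit.

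**Lemma 1 (Cost of Randomization).** *Let $\sigma$ be an $\omega$-policy that is greedy for $V_k$, where $1/\omega\le k\le\infty$. For every policy $\pi$ and every starting state $s_0$,*

$$V^\sigma(s_0)\ \ge\ V^\pi(s_0)-\frac{\omega\Delta}{(1-\gamma)^2}.$$

**Recording the History.** Now consider an SPC MDP. Give each constraint a status, initially *unknown*. On entering a state $s$, including the initial one, an unknown status becomes *validated* if $g_i(s)$ holds, and *invalidated* if neither $f_i(s)$ nor $g_i(s)$ holds. No other change occurs.

An *augmented state* consists of a state and the $n$ statuses. Let $x_0$ be the initial augmented state, and $X$ the set of augmented states reachable from it. Actions, rewards, and transition probabilities are inherited from the original MDP. Statuses are functions of the history, so the two MDPs have the same policies from their initial states, with the same values.

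The status of a transient constraint can be read from the current state. While the status is unknown, $f_i\wedge\neg g_i$ holds, and afterwards the run stays in the absorbing set that decided it. So if $m$ constraints are non-transient, then $|X|\le3^m|\mathcal S|$.

Let $G_i\subseteq X$ be the absorbing set where $\xi_i$ is validated. Say that an infinite path *respects* $\xi_i$ if it visits $G_i$ when $p_i=1$, or avoids $G_i$ when $p_i=0$. A policy is *valid from $x$* if its run from $x$ almost surely respects every constraint. For $x=x_0$, this is validity in the sense of Definition 1.

**High-Level Algorithm Description.** For $W\subseteq X$ and $x\in W$, call an action at $x$ *allowed* if all its possible successors lie in $W$. An *allowed path* follows positive-probability transitions of allowed actions.

> **Algorithm 1: SPC VI with exact pruning**
>
> 1. Build $X$ and set $W:=X$.
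> 2. While there are $x\in W$ and $i$ such that no infinite allowed path from $x$ respects $\xi_i$, delete $x$ from $W$ and update the allowed actions.
> 3. If $x_0\notin W$, report that the constraints are unsatisfiable and stop.
> 4. On the MDP formed by $W$ and its allowed actions, compute $V_k$ for some $k\ge1/\omega$, or the limit $V_\infty$.
> 5. Return an $\omega$-policy that is greedy for this function.

The test in step 2 is a graph search. If $p_i=1$, it looks for a reachable cycle inside $G_i$. If $p_i=0$, it looks for a reachable cycle in the graph with $G_i$ removed.

Every surviving state has an allowed action: it starts an infinite allowed path if $n\ge1$, and nothing is deleted if $n=0$. Step 4 is therefore well defined.

**Lemma 2 (Pruning).** *Let $W$ be the set left by step 2.*

*(a) If $\pi$ is valid from $x\in X$, then $x\in W$, and the run of $\pi$ from $x$ almost surely stays in $W$ and uses only allowed actions.*

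*(b) Every $\omega$-policy of the pruned MDP is valid from every state of $W$.*

SKT organize the deletions differently. They first keep the set $W_0$ of states at which no constraint has been decided the wrong way, that is, validated with $p_i=0$ or invalidated with $p_i=1$. They then treat each constraint once, discarding the states from which it cannot be met and the actions that lead to them. By the *exact* form of this pass I mean

$$W_i=\{x\in W_{i-1}:\text{ some policy from $x$ almost surely stays in $W_{i-1}$ and respects }\xi_i\}.$$

They also omit states reachable only through a violation. A run that stays in $W_0$ cannot reach these from the remaining states, so the omission has no effect on the latter.

The next lemma serves only to show that the two forms of pruning agree.

**Lemma 3 (One Pass Gives the Same Set).** *$W_n=W$.*

The main theorem now follows.

**Theorem 1 (Existence and Computation of ε-Optimal ω-Policies).** *Consider a finite SPC MDP with satisfiable constraints, $m$ of them non-transient. Let $\epsilon>0$, and choose any $\omega\in(0,1)$ with*

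$$\omega\Delta\le\epsilon(1-\gamma)^2.$$

*Then SPC VI, with exact pruning in either form, returns a valid $\epsilon$-optimal policy, however ties are broken. This policy is an $\omega$-policy, hence randomized and Markovian, on at most $3^m|\mathcal S|$ augmented states. In the original MDP, it depends on the history only through the current state and the statuses of the $m$ non-transient constraints.*

*Proof.* By Lemma 3, both forms of pruning leave $W$. By Lemma 2(a), $x_0\in W$, so the algorithm returns an $\omega$-policy $\sigma$. It is valid by Lemma 2(b).

By Lemma 2(a) again, any valid $\pi$ is a policy of the pruned MDP, apart from its choices on histories of probability zero. Lemma 1, applied to that MDP, gives $V^\sigma(x_0)\ge V^\pi(x_0)-\epsilon$. The claims about memory follow from the construction of $X$. ∎

In particular, SKT's choice $\omega=\epsilon(1-\gamma)^2/\Delta$ works whenever it is less than 1. If it is at least 1, or if $\Delta=0$, then every $\omega\in(0,1)$ works. The theorem thus covers every $\epsilon>0$.

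## Evaluation of the Published Pseudocode

Theorem 1 requires exact pruning and $\omega<1$. Neither requirement restricts the class of SPC MDPs. Both correct cases in which SKT's pseudocode, taken literally, fails.

**Pruning with a Tolerance.** SKT's Algorithm 3 iterates reachability probabilities until they change by less than $\theta$. For a probability-1 constraint, it then deletes the states whose estimate is below $1-\theta$.

Suppose the only action at $s_0$ leads to an absorbing goal with probability $1/4$ and back to $s_0$ otherwise. Require that the goal be reached almost surely, which it is. After $k$ sweeps, the estimate at $s_0$ is $1-e_k$, where $e_k=(3/4)^k$, and the latest change is $e_k/3$. The loop therefore stops at the first $k\ge1$ with $e_k<3\theta$.

For every $0<\theta\le1/3$, this $k$ satisfies $e_{k-1}\ge3\theta$, so $e_k\ge9\theta/4>\theta$. The initial state is wrongly deleted, however small the tolerance.

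**Large ε.** In the introductory example, $\epsilon=(1-\gamma)^{-2}$ makes SKT's formula give $\omega=1$. The two distributions available at $A$ are then deterministic. The greedy one stays in $A$ forever, which is invalid. For larger $\epsilon$, the formula does not give a probability.

## Conclusion

With exact pruning and $0<\omega<1$, the correctness of SPC VI on finite SPC MDPs rests on two features of its operator. Every allowed action receives positive weight, which makes the output valid. Any allowed action can receive weight at least $1-\omega$, which makes the output nearly as good as any competitor. Using the second feature directly removes the need for an optimal policy of the pruned MDP and also gives a finite stopping rule.

## Complementary Proofs

**Proof of Lemma 1.** Let $R_\sigma$ and $P_\sigma$ be the expected reward vector and the transition matrix of $\sigma$. Since the iterates increase and $\sigma$ is greedy,

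$$V_k\le BV_k=R_\sigma+\gamma P_\sigma V_k.$$

Substitute this inequality into itself repeatedly. The remainder $\gamma^jP_\sigma^jV_k$ tends to 0, so $V_k\le\sum_{t\ge0}\gamma^tP_\sigma^tR_\sigma=V^\sigma$. Put $N=\lceil1/\omega\rceil$. Then $V_N\le V_k\le V^\sigma$, and it remains to bound $V_N$ from below.

All terms in the definition of $BV_j$ are nonnegative. Keeping just one of them gives

$$V_{j+1}(s)\ \ge\ (1-\omega)\,Q_{V_j}(s,a)\qquad\text{for every }s\text{ and every }a\in A(s).\tag{1}$$

Run $\pi$ from $s_0$. Let $r_t=\mathbb E\,\mathcal R(s_t,a_t)\in[0,\Delta]$, and for $t\le N$ let $u_t=\mathbb E\,V_{N-t}(s_t)$. Apply (1) at $(s_t,a_t)$ and take expectations. This gives $u_t\ge(1-\omega)(r_t+\gamma u_{t+1})$ for $t<N$. Since $u_N=0$,

$$
\begin{aligned}
V_N(s_0)=u_0&\ \ge\ \sum_{t<N}(1-\omega)^{t+1}\gamma^tr_t\\
&\ \ge\ \sum_{t\ge0}\bigl(1-(t+1)\omega\bigr)\gamma^tr_t\\
&\ \ge\ V^\pi(s_0)-\frac{\omega\Delta}{(1-\gamma)^2}.
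\end{aligned}
$$

The second line uses Bernoulli's inequality for $t<N$, and $1-(t+1)\omega\le0$ for $t\ge N$. The third uses $\sum_{t\ge0}(t+1)\gamma^t=(1-\gamma)^{-2}$. ∎

**Proof of Lemma 2.** (a) Suppose that the run of $\pi$ from $x$ almost surely stays in the current set $W$, as it does initially. Then it almost surely uses only allowed actions, since any other action leaves $W$ with positive probability. It also almost surely respects every constraint, and so does each of its suffixes, because the sets $G_i$ are absorbing.

Thus every state visited with positive probability starts an infinite allowed path that respects all constraints. The next deletion spares all such states, so the supposition persists. Induction on the deletions proves (a).

(b) An $\omega$-policy of the pruned MDP never leaves $W$. If $p_i=0$, step 2 has deleted all of $G_i$, so $\xi_i$ is respected.

If $p_i=1$, let $h(x)$ be the probability that the policy visits $G_i$ from $x\in W$. Outside $G_i$, the number $h(x)$ is an average of $h$ over all allowed successors of $x$, with positive weights. So if such an $x$ minimizes $h$, its allowed successors do too.

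Start at a minimizer and follow an allowed path to $G_i$, which exists because step 2 has stopped. The first state of $G_i$ on this path is a minimizer and has $h=1$. Hence $h=1$ throughout $W$. ∎

**Proof of Lemma 3.** If $n=0$, both sets equal $X$, so let $n\ge1$. No path can respect a constraint already decided the wrong way, so $W\subseteq W_0$. By Lemma 2(b), any $\omega$-policy on $W$ then shows that $W\subseteq W_i$ for $i=1,\dots,n$ in turn.

Conversely, I claim that for $i\ge1$, each $x\in W_i$ has a policy that almost surely stays in $W_0$ and respects $\xi_1,\dots,\xi_i$. For $i=1$ this is the definition. For $i>1$, note that a run staying in $W_0$ respects every probability-0 constraint. So if $p_i=0$, the policy given by induction already works.

If $p_i=1$, follow the policy in the definition of $W_i$ until the run enters $G_i$. This happens almost surely, and at a state of $W_{i-1}$. Then switch to the policy that induction gives for that state. The resulting run almost surely stays in $W_0$ and visits every $G_j$ with $j\le i$ and $p_j=1$, proving the claim.

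Every $x\in W_n$ therefore has a valid policy, and Lemma 2(a) gives $x\in W$. ∎
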